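# Spectra Drift Less Than Covariance Bounds Suggest: The Exact Worst Case of Federated Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theorem bounds how far the class-conditional von Neumann entropy (VNE) of a federated encoder can move from a centralized reference in one round. We determine the exact worst case under the same assumptions. The answer composes the optimal continuity modulus of VNE in angular distance with the largest possible parameter deviation, which is the value of a convex program in two scalar states. The resulting bound removes a logarithmic singularity and shrinks the argument of the earlier entropy modulus by a factor of at least $4\sqrt m$, where $m$ is the feature dimension. It is attained, with either sign, by a four-parameter model whenever no client has more than half of the weight and the diagnostic sample sizes are multiples of four. The same theorem, including attainment, covers momentum and any number of rounds without restarting the reference.

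## 1 Introduction

A collapsed representation is slow to gain entropy. If a centered feature matrix has singular values $(\cos\varphi,\sin\varphi)$, its VNE near $\varphi=0$ is of order $\varphi^2\log(1/\varphi)$. An argument that knows only that the covariance moved by $O(\varphi)$ must allow $\varphi\log(1/\varphi)$. It treats rank deficiency as the most sensitive case, although the entropy is stationary there as a function of the features.

This loss matters for federated averaging (McMahan et al., 2017). Anonymous (2026), henceforth [AMS], compares the averaged model with a centralized model started at the same point. Their Theorem 4 bounds the expected VNE deviation after one round by

$$\omega_m(\min\{1,\kappa_*\Delta_U\}).\tag{1}$$

Here $\Delta_U$ bounds the parameter deviation, $\kappa_*$ contains a factor $\sqrt m$, and $\omega_m$ is the Fannes–Audenaert modulus. No lower bound accompanies (1). Known Lipschitz estimates in angular distance (Sekatski et al., 2021; Tan & Tan, 2026) can remove its logarithmic singularity, but they too leave a gap. What is the largest deviation that training can actually produce?

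We answer in three parts.

- *Sensitivity.* We find the optimal continuity modulus of VNE in angular distance. At every positive angle it is strictly smaller than every valid Lipschitz bound.
- *Magnitude.* We find the largest parameter deviation for smooth nonconvex losses, and show that one instance realizes both extremes. This is the main result, Theorem 4.
- *Horizon.* We evaluate the worst case over many rounds in closed form, up to a factor of six.

**Scope.** The upper bounds need no hypothesis beyond those of [AMS]. Attainment needs the mild conditions in Theorem 4(b). As in [AMS], losses may be nonconvex, perturbations may be biased, and the losses and features are constrained separately. Optimality refers to this class.

## 2 Class-conditional spectral diagnostic

We use the diagnostic of [AMS]. Let $\mathcal A$ be a finite set of client–class pairs with weights $q_a\ge0$ summing to one. Pair $a$ has $n_a$ samples with features $z_{a,i}(\theta)\in\mathbb R^m$, where $m\ge2$. Let $\widetilde Z_a(\theta)$ be the $n_a\times m$ matrix of centered features, and put

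$$C_a=\frac{\widetilde Z_a^\top\widetilde Z_a}{n_a-1},\qquad \rho_a=\frac{C_a}{\operatorname{Tr}C_a},\qquad S_{\rm diag}(\theta)=\sum_a q_aS(\rho_a(\theta)),$$

where $S(\rho)=-\operatorname{Tr}\rho\log\rho$. A pair with two samples has entropy identically zero and contributes nothing, so we take $n_a\ge3$.

**Assumption 1 (Diagnostic regularity).** *There is a convex set $\mathcal R$ on which every $z_{a,i}$ is $L_z$-Lipschitz, $\|z_{a,i}\|\le R$, and $\operatorname{Tr}C_a\ge\tau_a>0$.*

Our upper bounds use only the *mean-square form* of this assumption. That form drops $R$ and replaces the Lipschitz condition by

$$n_a^{-1}\sum_i\|z_{a,i}(\theta')-z_{a,i}(\theta)\|^2\le L_z^2\|\theta'-\theta\|^2 .$$

The two constants that matter are

$$d_a=\min\{m,n_a-1\},\qquad \lambda_a=L_z\sqrt{\frac{n_a}{(n_a-1)\tau_a}}.$$

The constant in (1) is $\kappa_*=\max_a\kappa_a$, with $\kappa_a=4\sqrt m\,n_aRL_z/((n_a-1)\tau_a)$. Since $\|\widetilde Z_a\|_F^2\le n_aR^2$, Assumption 1 forces

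$$n_aR^2\ge(n_a-1)\tau_a,\qquad\text{and hence}\qquad \kappa_a\ge4\sqrt m\,\lambda_a.\tag{2}$$

## 3 Sensitivity: the exact entropy modulus

Entropy changes fastest when one dominant direction feeds all the others equally. Let $h_2$ denote binary entropy. For $d\ge2$ and $0\le\varphi\le\varphi_d:=\arccos d^{-1/2}$, define this spectrum and its entropy by

$$\pi_d(\varphi)=\Big(\cos^2\varphi,\frac{\sin^2\varphi}{d-1},\dots,\frac{\sin^2\varphi}{d-1}\Big),\qquad f_d(\varphi)=h_2(\sin^2\varphi)+\sin^2\varphi\,\log(d-1).$$

The derivative

$$f_d'(\varphi)=\sin2\varphi\,\log\big((d-1)\cot^2\varphi\big)\tag{3}$$

is positive in the interior and tends to zero at both ends. Thus $f_d$ is an increasing bijection onto $[0,\log d]$.

For a probability vector $p$, write $H(p)$ for its entropy and $V(p)=\sum_ip_i(\log p_i+H(p))^2$ for its varentropy.

**Proposition 1 (Largest varentropy at a given entropy).** *If a probability vector $p\in\mathbb R^d$ has $H(p)=f_d(\varphi)$, then $2\sqrt{V(p)}\le f_d'(\varphi)$. Equality holds for $p=\pi_d(\varphi)$.*

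For $\alpha\ge0$, define

$$\Omega_d(\alpha)=\max\big\{f_d(\varphi')-f_d(\varphi):\ \varphi,\varphi'\in[0,\varphi_d],\ |\varphi'-\varphi|\le\alpha\big\}.\tag{4}$$

For comparison, the modulus in (1) is $\omega_m(u)=u\log(m-1)+h_2(u)$ for $u\le1-1/m$, and $\log m$ afterwards.

**Lemma 2 (Shape of the modulus).** *The function $\Omega_d$ is concave and nondecreasing, and equals $\log d$ exactly when $\alpha\ge\varphi_d$. Its slope at zero is $s_d=\max f_d'$, and*

$$\log(d-1)\le s_d\le\sqrt{\log^2(d-1)+4}.$$

*For $\alpha>0$ and $d\le m$, we have $\Omega_d(\alpha)<s_d\alpha$ and $\Omega_d(\alpha)\le\omega_m(\min\{1,\alpha\})$.*

**Lemma 3 (Optimal entropy continuity).**

*(a) If $d\times d$ density matrices satisfy $\arccos\|\sqrt\rho\sqrt{\rho'}\|_1\le\alpha$, then $|S(\rho)-S(\rho')|\le\Omega_d(\alpha)$. Equality is attained for every $d$ and $\alpha$.*

*(b) Under the mean-square form of Assumption 1, for $\theta,\theta'\in\mathcal R$ and any $d\ge d_a$,*

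$$\big|f_d^{-1}(S(\rho_a(\theta')))-f_d^{-1}(S(\rho_a(\theta)))\big|\le\lambda_a\|\theta'-\theta\|.\tag{5}$$

*In particular, the two entropies differ by at most $\Omega_d(\lambda_a\|\theta'-\theta\|)$.*

## 4 Magnitude: exact comparison with a centralized reference

We treat several training rules at once. Clients have weights $w_k>0$ summing to one, and $L=\sum_kw_kL_k$. Put $g_k^e=\nabla L_k(\theta_k^e)+\xi_k^e$, and let a bar denote the $w$-weighted average over clients.

A *schedule* consists of deterministic numbers $A_{ej},B_{ej}\ge0$ for $0\le j<e\le N$. It defines the client and reference iterates by

$$\theta_k^e=\theta^0-\sum_{j<e}\big[A_{ej}\bar g^j+B_{ej}(g_k^j-\bar g^j)\big],\qquad r^e=\theta^0-\sum_{j<e}A_{ej}\nabla L(r^j).\tag{6}$$

The schedule is *nondegenerate* if the numbers $t_e=\sum_{j<e}A_{ej}$ are distinct. Both of the following examples are nondegenerate when the step sizes are positive.

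- **One round of $U$ local steps.** This is the setting of [AMS]. Take $N=U$ and $A_{ej}=B_{ej}=\eta_j$.
- **Many rounds with heavy-ball momentum $\mu\ge0$.** Buffers start at zero and stay local. Take $A_{ej}=\sum_{i=j}^{e-1}\eta_i\mu^{i-j}$. Let $B_{ej}$ be the same sum restricted to $i\ge i_0(e)$, where $i_0(e)$ is the last averaging time not exceeding $e$, or zero if there is none. The case $\mu=0$ is FedAvg. The reference is never restarted.

All expectations are conditional on the information available at time zero, which includes $\theta^0$.

**Assumption 2 (Local updates).** *On $\mathcal R$, each $\nabla L_k$ is $\beta$-Lipschitz and $\sum_kw_k\|\nabla L_k-\nabla L\|^2\le\zeta^2$. The perturbations satisfy $\sum_kw_k\mathbb E\|\xi_k^e\|^2\le\nu_e^2$. Almost surely, all iterates in (6) lie in $\mathcal R$.*

Assumption 2 of [AMS] implies this one by the tower property.

The worst case is governed by two scalars: the displacement $x_e$ of the client mean from the reference, and the spread $y_e$ of the clients around their mean. Given nonnegative *controls* $(u_e,v_e,\hat u_e,\hat v_e)_{e<N}$, set

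$$x_e=\sum_{j<e}A_{ej}(u_j+\hat u_j),\qquad y_e=\sum_{j<e}B_{ej}(v_j+\hat v_j+\zeta).\tag{7}$$

Call the controls *feasible* if, for every $e<N$,

$$u_e^2+v_e^2\le\beta^2(x_e^2+y_e^2),\qquad v_e\le\beta y_e,\qquad \hat u_e^2+\hat v_e^2\le\nu_e^2.\tag{8}$$

The feasible set is nonempty and closed, and it is bounded by induction on $e$. Define

$$D=\max\{x_N:\text{the controls are feasible}\}.\tag{9}$$

In the squared controls, $x_e^2$ and $y_e^2$ are nonnegative combinations of geometric means, square roots and constants, so they are concave. Hence $D^2$ is the value of a convex program in $4N$ variables, whatever the number of clients or parameters.

**Theorem 4 (Exact spectral deviation).**

*(a) Under Assumptions 1–2, for every schedule,*

$$\big(\mathbb E\|\bar\theta^N-r^N\|^2\big)^{1/2}\le D,\qquad \mathbb E\big|S_{\rm diag}(\bar\theta^N)-S_{\rm diag}(r^N)\big|\le\sum_aq_a\,\Omega_{d_a}(\lambda_aD).\tag{10}$$

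*(b) Fix a nondegenerate schedule, weights with $\max_kw_k\le\frac12$, sample sizes divisible by four, and any values of the remaining constants consistent with (2). Choose any angles $\psi_a,\psi_a'\in[0,\varphi_{d_a}]$ with $|\psi_a'-\psi_a|\le\lambda_aD$. Then some deterministic instance on $\mathcal R=\mathbb R^4$ satisfies Assumptions 1–2 with these constants and has*

$$\|\bar\theta^N-r^N\|=D,\qquad S(\rho_a(r^N))=f_{d_a}(\psi_a),\qquad S(\rho_a(\bar\theta^N))=f_{d_a}(\psi_a')\quad\text{for all }a.$$

*In particular, both inequalities in (10) are attained simultaneously, with either sign of the entropy difference. For the mean-square form of Assumption 1, the divisibility condition is unnecessary.*

By (5) and part (a), a deterministic instance can produce no other entropies. Part (b) therefore describes the entire set of possible outcomes.

**Proof roadmap.** The mean and the spread are orthogonal components of the client deviations. They must share one smoothness budget and one perturbation budget, which gives (8). Lemmas 2 and 3 then yield part (a).

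For part (b), we add a coordinate along which all iterates advance quickly. It separates different time steps so widely that a single smooth loss can realize any feasible controls. The features follow the curve $\pi_d$ at the largest permitted speed. Appendix A contains the full proofs.

The same method settles the change caused by averaging itself. Let $k(a)$ be the client of pair $a$, and put

$$S_{\rm local}=\sum_aq_aS\big(\rho_a(\theta^N_{k(a)})\big),\qquad Q_k=\sum_{a:k(a)=k}q_a,\qquad \chi=\Big(\sum_k\frac{Q_k^2}{w_k}\Big)^{1/2}.$$

Let $d_*=\max_ad_a$ and $\lambda_*=\max_a\lambda_a$, and define recursively $\Gamma^B_e=\sum_{j<e}B_{ej}(\beta\Gamma_j^B+\zeta+\nu_j)$.

**Corollary 5 (Exact averaging-induced change).** *Under Assumptions 1–2,*

$$\mathbb E\big|S_{\rm diag}(\bar\theta^N)-S_{\rm local}\big|\le\Omega_{d_*}(\lambda_*\chi\Gamma^B_N).\tag{11}$$

*Suppose that the conditions of Theorem 4(b) hold, that $Q_k=w_k$ for all $k$, and that $(d_a,\lambda_a)$ does not depend on $a$. Then equality is attained, with either sign.*

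Corollary 5 of [AMS] has two entropy terms and uses $\max_kQ_k/w_k$, which is at least $\chi^2\ge1$, in place of $\chi$.

**One round.** The parameter bound of [AMS] is given by

$$\Gamma_0=0,\qquad\Gamma_{e+1}=(1+\beta\eta_e)\Gamma_e+\eta_e(\zeta+\nu_e),\qquad\Delta_U=\sum_{e<U}\eta_e(\beta\Gamma_e+\nu_e).$$

Proposition 6 below shows that $D\le\Delta_U$. By (2) and Lemma 2, the spectral bound in (10) is therefore at most

$$\min\left\{\omega_m\Big(\min\Big\{1,\frac{\kappa_*\Delta_U}{4\sqrt m}\Big\}\Big),\ \ \frac{\sqrt{\log^2(m-1)+4}}{4\sqrt m}\,\kappa_*\Delta_U\right\}.\tag{12}$$

This never exceeds (1). Take $m=512$, the dimension in the experiments of [AMS], and $\kappa_*\Delta_U=1$. Then (1) gives the trivial value $\log512\approx6.24$, whereas (12) is below $0.073$.

**Constant steps.** Suppose $\eta_e=\eta$ and $\nu_e=0$ in one round. The controls $u_e=\beta y_e$, $v_e=0$ give $D\ge\frac12\beta\zeta\eta^2U(U-1)$, and $\Delta_U$ has the same leading term. As $\eta\to0$ with the other constants fixed, the worst case is thus

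$$(1+o(1))\,\tfrac12\beta\zeta\eta^2U(U-1)\sum_aq_a\lambda_as_{d_a}.$$

The true order is $\eta^2$, while (1) has order $\eta^2\log(1/\eta)$.

## 5 Horizon: training without restarts

Theorem 4 applies to a whole training run. For FedAvg, its value can be estimated without solving (9).

**Proposition 6 (Closed-form estimates).** *Consider $T$ rounds without momentum, each using the same $(\eta_e,\nu_e)_{e<U}$. Write $D_T$ for the value of (9), and put $\Lambda=\prod_{e<U}(1+\beta\eta_e)$ and $\Sigma_T=\sum_{t=0}^{T-1}\Lambda^t$. Then*

$$\tfrac12\Delta_U\le D_1\le\Delta_U,\qquad \tfrac16\Delta_U\Sigma_T\le D_T\le\Delta_U\Sigma_T.\tag{13}$$

*Moreover, $D_1<\Delta_U$ whenever $U\ge3$ and $\beta$, $\zeta$ and all step sizes are positive.*

**Interpretation.** Assume the conditions of Theorem 4(b). By concavity of $\Omega_d$, the worst spectral deviation after $T$ rounds is within a factor of six of $\sum_aq_a\Omega_{d_a}(\lambda_a\Delta_U\Sigma_T)$.

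Once $\lambda_a\Delta_U\Sigma_T\ge3\pi$ for every $a$, we have $\lambda_aD_T\ge\pi/2>\varphi_{d_a}$. Some instance then has every federated covariance of rank one while every centralized spectrum has maximal entropy. Another instance has the reverse. Hence, when $L_z\Delta_U>0$, these assumptions admit no nontrivial bound that is uniform in time.

## 6 Related work

**Federated and centralized trajectories.** The diagnostic, the assumptions and the question come from [AMS]. The noiseless constant-step form of $\Delta_U$ appears earlier in Wang et al. (2019), and Zhao et al. (2018) bound weight divergence across rounds. Wang et al. (2024) refine the comparison through an additional heterogeneity constant. Glasgow et al. (2022) give sharp optimization bounds for convex FedAvg, and M. Wang (2026) finds exact bias–conditioning trade-offs on quadratics. Our extremal problem concerns the distance between trajectories for general smooth losses.

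**Exact worst-case analysis.** Realizing a worst case by interpolation is the method of performance estimation (Drori & Teboulle, 2014; Taylor et al., 2017). Colla & Hendrickx (2022; 2024) separate consensus from disagreement and exploit symmetry to obtain programs whose size does not depend on the number of agents. Wang & Wang (2026) apply performance estimation to local updates on strongly convex losses. We borrow the orthogonal decomposition and the interpolation principle. What we add is the reduction to (8) and the proof that it loses nothing.

**Entropy continuity.** Audenaert (2007) gives the optimal modulus in trace distance. Hayden et al. (2006) prove Lipschitz continuity in a purification, and Sekatski et al. (2021) prove it in angular distance. Tan & Tan (2026) extend such bounds to conditional entropies, and Holevo & Shirokov (2026) find the optimal constant in a one-sided fidelity bound at flat spectra.

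Bounding the entropy derivative by varentropy is a known step, used for example by Tan & Tan. The slope $s_d$ is also implicit in earlier work, since Reeb & Wolf (2015) show that the maximal varentropy is $s_d^2/4$. Proposition 1 uses their Lagrange-multiplier approach with the entropy held fixed; Harremoës & Topsøe (2001) study related extremal problems at fixed entropy. Keeping that constraint while integrating gives the optimal modulus at every angle, which we have not seen stated before.

## 7 Discussion and conclusion

The largest spectral gap between federated and centralized training is $\sum_aq_a\Omega_{d_a}(\lambda_aD)$. It does not depend on the feature norm bound $R$, and dimension enters only through the available rank, on a logarithmic scale. Under the conditions of Theorem 4(b), any smaller bound requires a stronger assumption.

We have not determined the exact value when one client holds most of the weight, or under per-sample Lipschitz bounds when a sample size is not a multiple of four. The upper bound still holds in both cases. Convex losses, independent unbiased noise, or a particular architecture may permit smaller bounds. The results make no claim about predictive accuracy.

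## A Proofs

### A.1 Proof of Proposition 1

Under $\pi_d(\varphi)$, the log-probability takes two values, with probabilities $\cos^2\varphi$ and $\sin^2\varphi$. These values differ by $\log((d-1)\cot^2\varphi)$, so (3) gives $2\sqrt{V(\pi_d(\varphi))}=f_d'(\varphi)$.

If $H(p)\in\{0,\log d\}$, then $V(p)=0$. Fix $0<h<\log d$, and let $p$ maximize

$$V(p)+h^2=\sum_ip_i\log^2p_i$$

over the compact set of probability vectors with entropy $h$. The vector $\pi_d(f_d^{-1}(h))$ has positive varentropy, so $p$ is not uniform on its support. Relabel so that $p_1\ne p_2$ are both positive. The Jacobian of $(\sum_ip_i,H(p))$ with respect to $(p_1,p_2)$ then has determinant $\log(p_1/p_2)\ne0$.

**Step 1: the maximizer has full support.** Suppose $p_i=0$, and raise this coordinate to $\varepsilon$. The two constraint values change by $O(\varepsilon\log(1/\varepsilon))$. By the inverse function theorem, a change of the same order in $(p_1,p_2)$ restores both. The objective changes by $\varepsilon\log^2\varepsilon+O(\varepsilon\log(1/\varepsilon))$, which is positive for small $\varepsilon$. This contradicts maximality.

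**Step 2: it takes two values.** The constraint gradients are independent. Hence there are multipliers $c_1,c_2$ such that

$$\Phi(s)=s\log^2s-c_1s-c_2s\log s$$

satisfies $\Phi'(p_i)=0$ for all $i$. Now $\Phi'$ is a monic quadratic in $\log s$. The coordinates therefore take exactly two values $p_-<p_+$, and $\Phi'(s)=\log(s/p_-)\log(s/p_+)$.

**Step 3: the larger value occurs once.** Suppose two coordinates equal $p_+$. The difference of their coordinate vectors is tangent to both constraints. On this vector, the Hessian of the Lagrangian $\sum_i\Phi(p_i)$ equals

$$2\Phi''(p_+)=2\log(p_+/p_-)/p_+>0.$$

This violates the second-order necessary condition for a maximum.

Thus $p$ is a permutation of $\pi_d(\varphi)$ for some $\varphi\in(0,\varphi_d)$, and the entropy constraint gives $\varphi=f_d^{-1}(h)$. ∎

### A.2 Proof of Lemma 2

**Step 1: concavity.** Differentiating (3) gives

$$f_d''(\varphi)=2\cos2\varphi\,\log\big((d-1)\cot^2\varphi\big)-4.$$

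On $(0,\pi/4]$ both factors are nonnegative and strictly decreasing, so $f_d''$ decreases from $+\infty$ to $-4$. On $[\pi/4,\varphi_d]$ it is at most $-4$. Hence $f_d'$ rises strictly from zero to $s_d$ and then falls strictly to zero.

The set $I_c=\{f_d'\ge c\}$ is therefore an interval. Its length decreases continuously from $\varphi_d$ to $0$ as $c$ runs from $0$ to $s_d$. For any interval $I\subseteq[0,\varphi_d]$ of length at most $\alpha$, and any $c\ge0$,

$$\int_If_d'\le c\alpha+\int_0^{\varphi_d}(f_d'-c)_+.$$

Equality holds for $I=I_c$ when $|I_c|=\alpha$, and also when $c=0$ and $\alpha\ge\varphi_d$. Thus $\Omega_d(\alpha)$ is the minimum of the right side over $c\ge0$. As a minimum of nondecreasing affine functions, it is concave and nondecreasing.

The slope at zero and the saturation threshold follow from (4). The inequality $\Omega_d(\alpha)<s_d\alpha$ is strict because $f_d'$ has a single maximizer.

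**Step 2: explicit bounds.** We have $s_d\ge f_d'(\pi/4)=\log(d-1)$. With $z=\log\cot\varphi$, Cauchy–Schwarz and $\cosh^2z\ge1+z^2$ give

$$f_d'(\varphi)=\frac{\log(d-1)+2z}{\cosh z}\le\sqrt{\log^2(d-1)+4}.$$

Finally, pad $\pi_d(\varphi)$ and $\pi_d(\varphi')$ with zeros to length $m$. Their total variation distance is $|\sin^2\varphi-\sin^2\varphi'|\le\min\{1,|\varphi-\varphi'|\}$. Distributions on $m$ points at distance at most $u$ have entropies within $\omega_m(u)$ (Audenaert, 2007). This proves the last claim. ∎

### A.3 Proof of Lemma 3

**Step 1: paths on the sphere.** Let $\sigma:[0,1]\to\mathbb R^d$ be an $\ell$-Lipschitz path of nonnegative unit vectors. Put $p_i=\sigma_i^2$ and $h(s)=H(p(s))$. We claim that

$$|f_d^{-1}(h(1))-f_d^{-1}(h(0))|\le\ell.\tag{14}$$

The function $x\mapsto-x^2\log x^2$ is $C^1$ on $[0,1]$, with derivative zero at $0$. So $h$ is Lipschitz. Since $\sum_i\sigma_i\dot\sigma_i=0$, almost everywhere

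$$\dot h=-2\sum_i\dot\sigma_i\sigma_i(\log p_i+1)=-2\sum_i\dot\sigma_i\sigma_i(\log p_i+h),$$

where terms with $\sigma_i=0$ vanish. Cauchy–Schwarz and Proposition 1 give

$$|\dot h|\le2\ell\sqrt{V(p)}\le\ell\,f_d'(f_d^{-1}(h)).$$

By symmetry we may assume $h(0)<h(1)$. Let $s_0$ be the last time at which $h=h(0)$, and let $s_1$ be the first later time at which $h=h(1)$. On $(s_0,s_1)$ we have $0<h<\log d$. There $f_d^{-1}\circ h$ is locally Lipschitz, with derivative at most $\ell$ almost everywhere. Integration and continuity at the endpoints prove (14).

**Step 2: density matrices.** Let $p,p'$ be the decreasingly ordered spectra of $\rho,\rho'$. Von Neumann's trace inequality gives $\|\sqrt\rho\sqrt{\rho'}\|_1\le\sum_i\sqrt{p_ip_i'}$. The shorter great-circle arc from $\sqrt p$ to $\sqrt{p'}$ therefore has length at most $\alpha$, and it stays nonnegative. Now (14) and (4) give the bound in (a).

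The diagonal matrices with spectra $\pi_d(\varphi)$ and $\pi_d(\varphi')$ are at angular distance $|\varphi-\varphi'|$. A maximizing pair in (4) thus gives equality.

**Step 3: features.** Put $Y(s)=\widetilde Z_a((1-s)\theta+s\theta')$. Centering is an orthogonal projection, so $Y$ is $\sqrt{n_a}L_z\|\theta'-\theta\|$-Lipschitz in Frobenius norm. Convexity of $\mathcal R$ gives $\|Y(s)\|_F\ge b:=\sqrt{(n_a-1)\tau_a}$.

For $\|Y\|_F\ge b$, the map $Y\mapsto bY/\|Y\|_F$ is the metric projection onto the ball of radius $b$, so it is $1$-Lipschitz. Hence $Y(s)/\|Y(s)\|_F$ is $\lambda_a\|\theta'-\theta\|$-Lipschitz.

The ordered singular value vector is $1$-Lipschitz from Frobenius norm to Euclidean norm (Mirsky, 1960). At most $d_a\le d$ singular values of $Y/\|Y\|_F$ are nonzero, and their squares are the nonzero eigenvalues of $\rho_a$. Apply (14) to the first $d$ singular values, padded with zeros if necessary. This proves (5). ∎

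### A.4 Proof of Theorem 4(a)

For a tuple $X=(X_k)_k$ of random vectors, put $\|X\|_w^2=\mathbb E\sum_kw_k\|X_k\|^2$. The map $\Pi$ that replaces every $X_k$ by $\bar X$ is an orthogonal projection for this norm. Write $\Pi^\perp=I-\Pi$, and set

$$X^e=(\theta_k^e-r^e)_k,\qquad J^e=(\nabla L_k(\theta_k^e))_k,\qquad G^e=J^e-(\nabla L_k(r^e))_k.$$

These tuples have finite norm by induction on $e$. Equation (6) gives

$$\Pi X^e=-\sum_{j<e}A_{ej}\Pi(G^j+\xi^j),\qquad \Pi^\perp X^e=-\sum_{j<e}B_{ej}\Pi^\perp(J^j+\xi^j).\tag{15}$$

**Step 1: controls from the trajectory.** Let $x_e^*=\|\Pi X^e\|_w$ and $y_e^*=\|\Pi^\perp X^e\|_w$. Define

$$u_e=\|\Pi G^e\|_w,\quad v_e=\min\{\|\Pi^\perp G^e\|_w,\ \beta y_e^*\},\quad \hat u_e=\|\Pi\xi^e\|_w,\quad \hat v_e=\|\Pi^\perp\xi^e\|_w.$$

Smoothness gives $\|G^e\|_w\le\beta\|X^e\|_w$. By orthogonality, (8) holds with $(x_e^*,y_e^*)$ in place of $(x_e,y_e)$.

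**Step 2: feasibility.** For any random $\theta\in\mathcal R$, the heterogeneity bound gives $\|\Pi^\perp(\nabla L_k(\theta))_k\|_w\le\zeta$. Taking $\theta=r^e$ yields

$$\|\Pi^\perp J^e\|_w\le\|\Pi^\perp G^e\|_w+\zeta.$$

Taking $\theta=\bar\theta^e$, which lies in $\mathcal R$ by convexity, yields

$$\|\Pi^\perp J^e\|_w\le\big\|(\nabla L_k(\theta_k^e)-\nabla L_k(\bar\theta^e))_k\big\|_w+\zeta\le\beta y_e^*+\zeta.$$

Together these give $\|\Pi^\perp J^e\|_w\le v_e+\zeta$.

Let $x_e,y_e$ be defined by (7). The triangle inequality in (15) gives $x_e^*\le x_e$ and $y_e^*\le y_e$. The right sides of (8) are nondecreasing in these quantities, so the controls are feasible. Therefore

$$\big(\mathbb E\|\bar\theta^N-r^N\|^2\big)^{1/2}=x_N^*\le x_N\le D.$$

**Step 3: transfer to entropy.** By Lemma 3(b), Jensen's inequality and Lemma 2,

$$\mathbb E|S_{\rm diag}(\bar\theta^N)-S_{\rm diag}(r^N)|\le\sum_aq_a\,\mathbb E\,\Omega_{d_a}(\lambda_a\|\bar\theta^N-r^N\|)\le\sum_aq_a\Omega_{d_a}(\lambda_aD).\qquad∎$$

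### A.5 Proof of Theorem 4(b)

We use the following interpolation theorem (Wells, 1973, Section 4, Theorem 1; see also Taylor et al., 2017, Section 3.4). Let $\beta>0$, and let $(P_i,\gamma_i,F_i)$ be finitely many triples consisting of a point of a Euclidean space, a vector and a number. Suppose that for all $i,j$,

$$4\beta\,\big|F_i-F_j-\tfrac12\langle\gamma_i+\gamma_j,P_i-P_j\rangle\big|\le\beta^2\|P_i-P_j\|^2-\|\gamma_i-\gamma_j\|^2.\tag{16}$$

Then some function $F$ on the whole space has a $\beta$-Lipschitz gradient and satisfies $F(P_i)=F_i$ and $\nabla F(P_i)=\gamma_i$ for all $i$.

Steps 1–3 realize arbitrary feasible controls.

**Step 1: balanced client directions.** Let $i$ be the first index at which the partial sum of the weights exceeds $\frac12$. The groups $\{k<i\}$, $\{i\}$ and $\{k>i\}$ each have weight at most $\frac12$. These three weights are thus the side lengths of a possibly degenerate triangle. Traverse the triangle, and give each client the direction of its group's side. We obtain unit vectors $b_k\in\mathbb R^2$ with $\sum_kw_kb_k=0$.

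**Step 2: interpolation.** Write $\theta=(c,x,y)\in\mathbb R\times\mathbb R\times\mathbb R^2$. For a constant $M>0$, put

$$P_{e,0}=(Mt_e,0,0),\qquad P_{e,k}=(Mt_e,x_e,y_eb_k)\quad(k\ge1).$$

For $e<N$, prescribe

$$\gamma_{e,0}=0,\quad F_{e,0}=0,\qquad \gamma_{e,k}=(0,u_e,v_eb_k),\quad F_{e,k}=\tfrac12(u_ex_e+v_ey_e).$$

If $\beta=0$, then $u_e=v_e=0$ and $F=0$ interpolates these data. For $\beta>0$ we check (16) on the three kinds of pairs.

- For $(e,0)$ and $(e,k)$, the left side is zero by the choice of $F_{e,k}$. The right side is $\beta^2(x_e^2+y_e^2)-u_e^2-v_e^2$, which is nonnegative by (8).
- For two clients $(e,k)$ and $(e,l)$, the left side is zero because $\langle b_k+b_l,b_k-b_l\rangle=0$. The right side is $(\beta^2y_e^2-v_e^2)\|b_k-b_l\|^2$, again nonnegative by (8).
- For different times $e\ne e'$, the left side does not depend on $M$, since every prescribed gradient has first coordinate zero. The right side is $\beta^2M^2(t_e-t_{e'})^2$ plus a term independent of $M$. By nondegeneracy, all these finitely many inequalities hold for large $M$.

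Fix such an $M$ and an interpolant $F$.

**Step 3: losses and trajectories.** Take $\theta^0=0$ and

$$L_k(c,x,y)=-F(c,x,y)-Mc-\zeta\langle b_k,y\rangle,\qquad \xi_k^e=-(0,\hat u_e,\hat v_eb_k).$$

Each $\nabla L_k$ is $\beta$-Lipschitz, $\|\nabla L_k-\nabla L\|=\zeta$ everywhere, and $\|\xi_k^e\|\le\nu_e$. Thus Assumption 2 holds on $\mathbb R^4$. The perturbations are deterministic, so the conditional version in [AMS] holds as well.

We claim that $r^e=P_{e,0}$ and $\theta_k^e=P_{e,k}$ for all $e\le N$. This is true at $e=0$. If it is true at all $j<e$, then for those $j$,

$$-\nabla L(r^j)=(M,0,0),\qquad-\bar g^j=(M,u_j+\hat u_j,0),\qquad-(g_k^j-\bar g^j)=\big(0,0,(v_j+\hat v_j+\zeta)b_k\big).$$

Substituting in (6) and using (7) proves the claim at $e$. In particular,

$$r^N=(Mt_N,0,0),\qquad\bar\theta^N=(Mt_N,x_N,0),\qquad\theta_k^N=(Mt_N,x_N,y_Nb_k).\tag{17}$$

**Step 4: a sample frame.** Fix a pair $a$ and drop it from the notation. We need an $n\times d$ matrix $W$ with orthonormal columns, all orthogonal to $\mathbf 1$, such that

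$$W_{i1}^2=\frac1n,\qquad\sum_{j=2}^dW_{ij}^2=\frac{d-1}n\qquad\text{for every row }i.\tag{18}$$

Take $W_{i1}=(-1)^i/\sqrt n$. For $1\le l\le n/2-1$, consider the pair of Fourier columns with entries

$$\sqrt{2/n}\,\cos(2\pi li/n-\pi/4),\qquad\sqrt{2/n}\,\sin(2\pi li/n-\pi/4).$$

All these columns are orthonormal, and they are orthogonal to $\mathbf 1$ and to the first column. Each pair contributes $2/n$ to every squared row norm. For $l=n/4$, each of the two columns has entries $\pm1/\sqrt n$.

If $d$ is odd, take $(d-1)/2\le n/2-1$ pairs. If $d$ is even, then $d\le n-2$; take one column with $l=n/4$ and $(d-2)/2$ of the other pairs. In both cases (18) holds.

**Step 5: features.** Given any $\lambda$-Lipschitz function $\Psi:\mathbb R^4\to[0,\varphi_d]$, let $z_i(\theta)$ be the $i$th row of

$$\sqrt{(n-1)\tau}\;W\operatorname{diag}\Big(\sqrt{\pi_d(\Psi(\theta))}\Big),$$

padded with zeros to length $m$. These features are centered, with $\operatorname{Tr}C=\tau$ and $S(\rho(\theta))=f_d(\Psi(\theta))$.

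By (18) and (2), $\|z_i\|^2=(n-1)\tau/n\le R^2$. Writing $\Psi$ and $\Psi'$ for the values at $\theta$ and $\theta'$, (18) also gives

$$\|z_i(\theta')-z_i(\theta)\|^2=\frac{(n-1)\tau}{n}\big[(\cos\Psi'-\cos\Psi)^2+(\sin\Psi'-\sin\Psi)^2\big]\le L_z^2\|\theta'-\theta\|^2.$$

Thus Assumption 1 holds. For arbitrary $n$, take any $d$ orthonormal columns orthogonal to $\mathbf 1$. The last display then holds after averaging over $i$, which is the mean-square form.

**Step 6: attainment.** Use optimal controls, so that $x_N=D$. If $D>0$, set

$$\Psi_a(c,x,y)=\psi_a+(\psi_a'-\psi_a)\min\{1,|x|/D\}.$$

If $D=0$, set $\Psi_a=\psi_a$. Each $\Psi_a$ is $\lambda_a$-Lipschitz. By (17), it equals $\psi_a$ at $r^N$ and $\psi_a'$ at $\bar\theta^N$, which gives the prescribed entropies.

For equality in (10), let $(\psi_a,\psi_a')$ maximize (4) at $\alpha=\lambda_aD$ for every $a$. Exchanging the two angles in every pair reverses the sign. ∎

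### A.6 Proof of Corollary 5

For feasible controls, $v_e\le\beta y_e$ and $\hat v_e\le\nu_e$ give $y_e\le\Gamma_e^B$ by induction. Appendix A.4 therefore shows that $y_N^*\le\Gamma_N^B$. By Cauchy–Schwarz,

$$\sum_kQ_k\,\mathbb E\|\theta_k^N-\bar\theta^N\|\le\chi\,y_N^*\le\chi\Gamma_N^B.$$

Apply Lemma 3(b) with $d=d_*$ to each pair. Jensen's inequality, over both the randomness and the weights $Q_k$, then gives (11).

For equality, take $u_e=\hat u_e=0$, $v_e=\beta y_e$ and $\hat v_e=\nu_e$. These controls are feasible and give $y_N=\Gamma^B_N$, which we may assume positive. Realize them as in Appendix A.5. Let $(\psi,\psi')$ maximize (4) at $\alpha=\lambda_*\Gamma_N^B$, and for every pair use

$$\Psi(c,x,y)=\psi+(\psi'-\psi)\min\{1,\|y\|/\Gamma_N^B\}.$$

By (17), the averaged model has entropy $f_{d_*}(\psi)$ and every local model has entropy $f_{d_*}(\psi')$. Since $\chi=1$, equality holds. Exchanging the angles reverses the sign. ∎

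### A.7 Proof of Proposition 6

Index the steps within a round by $e=0,\dots,U$. The round starts from a state $(x,0)$ and evolves by

$$(x_{e+1},y_{e+1})=(x_e,y_e)+\eta_e\big[(u_e,v_e)+(\hat u_e,\hat v_e)+(0,\zeta)\big].$$

Averaging then resets the second coordinate to zero.

**Step 1: upper bounds.** Let $\ell_e=(x_e^2+y_e^2)^{1/2}$ and $\Lambda_e=\prod_{j<e}(1+\beta\eta_j)$. By (8), $\ell_{e+1}\le(1+\beta\eta_e)\ell_e+\eta_e(\zeta+\nu_e)$, so $\ell_e\le\Lambda_ex+\Gamma_e$. Since $\sum_{e<U}\beta\eta_e\Lambda_e=\Lambda-1$,

$$x_U\le x+\sum_{e<U}\eta_e(\beta\ell_e+\nu_e)\le\Lambda x+\Delta_U.$$

Iterating over rounds gives both upper bounds in (13).

**Step 2: strictness.** Suppose that $x=0$ and $x_U=\Delta_U$, with $\beta$, $\zeta$ and all step sizes positive. Equality in Step 1 forces $\ell_e=\Gamma_e$, $u_e=\beta\Gamma_e$ and $\hat u_e=\nu_e$ for all $e<U$. Then (8) gives $v_e=\hat v_e=0$.

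The increment at $e=1$ is therefore $\eta_1(\beta\Gamma_1+\nu_1,\zeta)$. Both coordinates are positive, so its length is less than $\eta_1(\beta\Gamma_1+\nu_1+\zeta)$. Hence $\ell_2<\Gamma_2$, which is a contradiction when $U\ge3$.

**Step 3: lower bound for one round.** Choose

$$u_e=\beta\max\{x_e,y_e\},\qquad v_e=\beta\min\{x_e,y_e\},\qquad\hat u_e=\nu_e,\qquad\hat v_e=0.$$

These controls are feasible, and induction gives $x_e+y_e=\Gamma_e$. Thus $u_e\ge\beta\Gamma_e/2$, and $x_U\ge\Delta_U/2$.

**Step 4: lower bound for many rounds.** Controls that are feasible from $(0,0)$ remain feasible from $(x,0)$ for $x\ge0$. So one round can add $D_1$ to $x$. Alternatively, taking $u_e=\beta x_e$ and all other controls zero multiplies $x$ by $\Lambda$. Using the first option for $j$ rounds and the second afterwards gives

$$D_T\ge jD_1\Lambda^{T-j},\qquad1\le j\le T.$$

Put $s=\sum_{t=0}^{T-1}\Lambda^{-t}\in[1,T]$ and $j=\lfloor s\rfloor$. Since $s(1-\Lambda^{-1})\le1$, we have $\Lambda^{-1}\ge1-1/s$. The function $p\mapsto jp(1-p)^{j-1}$ increases on $[0,1/j]$, and $1/(j+1)<1/s\le1/j$. Therefore

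$$\frac{j\Lambda^{T-j}}{\Sigma_T}=\frac js\,\Lambda^{1-j}\ge\frac js\Big(1-\frac1s\Big)^{j-1}\ge\Big(\frac j{j+1}\Big)^j>\frac13.$$

Together with Step 3, this gives $D_T\ge\Delta_U\Sigma_T/6$. ∎
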